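\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Designing Fair Competitions:\\ An Existence Theorem for Additively Rich Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{difficulty} of a contestant is the sum of the rankings of its opponents, and a competition is \emph{fair} if all difficulties are equal. Gupta and Zehavi asked about constructing a fair competition for a given multiset of $n$ rankings. We prove a general existence theorem for this problem, for large $n$ and positive integer rankings whose maximum $M$ is polynomial in $n$. Suppose that some $M+1$ consecutive integers remain sums of $t$ rankings after any $\delta n$ contestants withdraw, where $t/\delta\le n^{1/5}$. Then there is a connected fair competition with $\OO(t/\delta)$ games per contestant, and it can be found in polynomial time. More generally, the number of games and the difficulty of every contestant can be prescribed exactly, within ranges around their averages, subject only to one counting identity and two parity conditions. For this stronger conclusion the hypothesis is also necessary, up to a quadratic loss. In particular, boundedly many games per contestant suffice for every set of rankings of positive density that is not concentrated in a residue class. With high probability, they also suffice for arbitrary polynomially bounded rankings after adding noise on a fixed fraction of the scale.
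\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an on-line league has many contestants, each with an integer ranking, and that everyone has time for only a few games. The winner is whoever wins the most games, so nobody should face a stronger set of opponents than anybody else. The organizers cannot choose the rankings, but they can choose who plays whom. When can they make the competition exactly fair, and how many games do they need?

Formally, let $V$ be a set of $n$ contestants, and let $S=(s_v)_{v\in V}$ be their rankings, which are positive integers. A \emph{competition} is a simple graph $G$ on $V$. The \emph{difficulty} of $v$ is the sum of the rankings of its neighbors, and the \emph{envy} of $G$ is the largest difference between two difficulties. If all difficulties are equal to some $k>0$, then $G$ is \emph{fair}, with \emph{fairness constant} $k$. Gupta and Zehavi~\cite{GZ} studied the \textsc{Fair-NET} problem, where the graph is fixed in advance and the contestants must be placed on its vertices. In the fourth of their concluding questions, they proposed to study the case where only $S$ is given and the graph must be constructed. This is the subject of the present paper.

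We consider the more general task in which every contestant $v$ is to play $d_v$ games and have difficulty $w_v$. Double counting gives three necessary conditions. Call a pair $(d,w)$ of integer vectors \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_v d_v \text{ is even},\qquad \sum_v s_vw_v \text{ is even},\qquad \sum_v w_v=\sum_v s_vd_v .
\end{equation}

\begin{observation}\label{obs:adm}
The degrees and difficulties of any competition form an admissible pair.
\end{observation}

\begin{proof}
An edge $\{v,v'\}$ contributes $2$ to the first sum, $2s_vs_{v'}$ to the second, and $s_v+s_{v'}$ to both sides of the identity.
\end{proof}

There are also obstructions of another kind. If exactly one ranking is odd, then its owner has even difficulty while the owner's opponents have odd difficulty, so no competition is fair. Similarly, one very large ranking cannot be matched by a few small ones. In both examples, some sums can only be reached by using one particular contestant. The following definition excludes this. Throughout, $M$ denotes the largest ranking.

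\begin{definition}[{\bf Richness}]\label{def:rich}
The rankings $S$ are \emph{$(t,\delta)$-rich} if there is an integer $x_0$ with the following property. For every $x\in\{0,1,\ldots,M\}$ and every $X\subseteq V$ with $|X|\le\delta n$, some $t$ distinct contestants outside $X$ have total ranking $x_0+x$. They are \emph{$T$-rich} if they are $(t,\delta)$-rich for some $t$ and $\delta>0$ with $t/\delta\le T$.
\end{definition}

Richness only concerns finding opponents for a single contestant. A competition must solve $n$ such subset sum problems at once, and they are coupled because every game counts for both of its players. We show that this coupling creates no obstruction beyond~\eqref{eq:adm}, in the range described next.

\subsection{Our Contribution and Methods}

Let $\bar s$ be the mean ranking, and let $\sigma=\frac1n\sum_v|s_v-\bar s|$ be the mean deviation. For a real number $r$, put $r^*=\min\{r,n-1-r\}$. Our main result is the following.

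\begin{theorem}\label{the:main}
For every integer $a\ge1$ there are constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, and let $S$ be $T$-rich, where $M\le n^a$ and $T\le n^{1/5}$. Let $r^*\ge CT$, and let $d,w\in\Z^V$ satisfy
\[
|d_v-r|\le r^*/50\qquad\text{and}\qquad |w_v-d_v\bar s|\le r^*\sigma/50\qquad\text{for all } v\in V .
\]
Then a competition with degrees $d$ and difficulties $w$ exists if and only if $(d,w)$ is admissible. In that case, a connected one can be computed deterministically in time $n^{\OO(a)}$.
\end{theorem}

The range allowed for $w$ has the right order when $r\le n/2$. Indeed, in any $r$-regular competition the average of $|w_v-r\bar s|$ is at most $r\sigma$, by the triangle inequality. Two consequences answer the question of Gupta and Zehavi for rich rankings.

\begin{corollary}\label{cor:fair}
Let $S$ be as in Theorem~\ref{the:main}, and let $k$ be an integer with $CT\le k/\bar s\le n/3$. A fair competition with fairness constant $k$ exists if and only if $k\sum_v s_v$ is even. It can be chosen connected, with all degrees within $2$ of $k/\bar s$. In particular, $S$ has a connected fair competition of maximum degree at most $CT+4$.
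\end{corollary}

\begin{corollary}\label{cor:regular}
Let $S$ be as in Theorem~\ref{the:main}, and let $r$ be an integer with $nr$ even and $r^*\ge CT$. The minimum envy of an $r$-regular competition is $1$ if $r\bar s$ is not an integer. If $r\bar s$ is an integer, it is $0$ or $2$ according as $r\bar s\sum_v s_v$ is even or odd.
\end{corollary}

We then show that natural classes of rankings are rich (see Table~\ref{tab:summary}). The first statement holds in the worst case and the second is a smoothed one.

\begin{theorem}\label{the:dense}
Suppose that no ranking occurs more than $\mu$ times, and put $\Phi=\mu M/n$. Suppose that, for every $q\ge2$, no residue class modulo $q$ contains the rankings of more than $(1-\gamma)n$ contestants, where $\gamma>0$. If $\Phi/\gamma\le n^{1/5}$ and $n$ exceeds an absolute constant, then $S$ is $(10^4\Phi/\gamma)$-rich.
\end{theorem}

\begin{theorem}\label{the:smooth}
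Fix an integer $a\ge 1$ and $\varepsilon>0$, and let $Q$ be an integer with $2\le Q\le n^a$. Let $s_v=b_v+\xi_v$, where the $b_v$ are arbitrary integers in $[0,Q/\varepsilon]$ and the $\xi_v$ are independent and uniform in $\{1,\ldots,Q\}$. With probability $1-e^{-\Omega(n)}$, $S$ is $T$-rich for a constant $T=T(a,\varepsilon)$.
\end{theorem}

\begin{table}[t]
\caption{Number of games per contestant that suffices for a connected fair competition, for large $n$ and polynomially bounded rankings.}\label{tab:summary}
\centering
\begin{tabular}{ll}\toprule
\textit{Rankings} & \textit{Games per contestant}\\ \midrule
$T$-rich, with $T\le n^{1/5}$ & $\OO(T)$ [Corollary~\ref{cor:fair}]\\
As in Theorem~\ref{the:dense}, with $10^4\Phi/\gamma\le n^{1/5}$ & $\OO(\Phi/\gamma)$ [Theorem~\ref{the:dense}]\\
Arbitrary, with noise on a fixed fraction of the scale & $\OO(1)$ with high probability [Theorem~\ref{the:smooth}]\\ \bottomrule
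\end{tabular}
\end{table}

The linear dependence on $\Phi$ is optimal. For $S=\{1,\ldots,n-1,M\}$ with $M\ge n$, we may take $\Phi=M/n$ and $\gamma=1/3$. Every fairness constant is at least $M$, so the strongest contestant needs at least $\Phi$ opponents. We also prove a converse to Theorem~\ref{the:main}: if all admissible difficulties within $3M$ of the average can be realized with $r$ games each, then $S$ is $5r^2$-rich (Proposition~\ref{prop:converse}).

To prove Theorem~\ref{the:main}, we round a fractional schedule and remove the errors with an absorber that is set aside in advance. A contestant's error can take $\Theta(M)$ values, so a fixed system of binary switches would cost about $\log M$ games per contestant. We avoid this by using sets of $t$ contestants as \emph{coins}, which are redistributed within large groups so that everybody holds a bounded number of them. This corrects the holders but disturbs the members of the coins. Since we group the contestants by ranking, the disturbances telescope and stay small. A second redistribution, whose holders are themselves coins of equal value, then disturbs nobody. What remains is one error for each coin value, and we show that parity is the only obstruction to removing these errors.

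\subsection{Related Work}

For $S=\{1,\ldots,n\}$, fair competitions are known as distance magic graphs~\cite{MRS}. Fron\v{c}ek, Kov\'a\v{r} and Kov\'a\v{r}ov\'a~\cite{FKK} determined the possible degrees of regular ones of even order, and Banegas and Freyberg~\cite{BF} gave constructions for an interval with one label removed. Pawar {\em et al.}~\cite{PSMB} determined which integers are fairness constants of distance magic graphs, and asked the same for connected graphs. \emph{Handicap} competitions also have rankings $1,\ldots,n$, but their difficulties form an arithmetic progression. Their existence is settled for common difference $1$ and even $n$, with partial results for larger differences; see~\cite{Freyberg,FK}. Section~\ref{subsec:cons} applies our theorem to both of these problems. For general strengths, Wessel and Spieksma~\cite{WS} studied the complexity of deciding whether a regular fair competition exists. \v{C}ibej {\em et al.}~\cite{CLMNS} considered a related realization problem in which the ranking of a vertex is its own degree. We know of no earlier theorem that realizes arbitrary admissible difficulties, even for $S=\{1,\ldots,n\}$.

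Several of our ingredients have precedents. Joining sets of equal sum completely is standard for distance magic graphs~\cite{FKK,MRS}. The absorbing method was systematized by R\"odl, Ruci\'nski and Szemer\'edi~\cite{RRS}, and passing partial sums along a chain resembles the zero-sum absorbers of M\"uyesser and Pokrovskiy~\cite{MP}. Theorem~\ref{the:dense} is a robust form, with distinct summands, of the results of S\'ark\"ozy~\cite{Sarkozy} and Lev~\cite{Lev} on long intervals in sumsets.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Vectors and Graphs.} We write $[p]=\{1,\ldots,p\}$ and $y(U)=\sum_{v\in U}y_v$. The all-ones vector is $\one$, and $\ee_x$ is a unit vector. A vector is \emph{balanced} if its entries are integers with sum zero. We identify a graph $G$ with its adjacency matrix, so its degrees are $G\one$ and its difficulties are $Gs$. The centered rankings are $u=s-\bar s\one$. Thus $u(V)=0$, $\|u\|_1=n\sigma$ and $\sigma\le\|u\|_\infty\le M$.

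\paragraph{Coins.} If $S$ is $T$-rich, we may decrease $\delta$ so that $T=t/\delta$. Note that $t\le T$.

\begin{definition}[{\bf Coin}]
A \emph{coin} of value $x\in\{0,\ldots,M\}$ is a set $A$ of $t$ contestants with $s(A)=x_0+x$. We write $\val(A)=x$.
\end{definition}

\begin{observation}\label{obs:scale}
If $S$ is $T$-rich, then there are rankings of both parities, every coin $A$ has $|u(A)|\le T\sigma$, and $M\le2T\sigma$.
\end{observation}

\begin{proof}
Both $x_0$ and $x_0+1$ are sums of $t$ rankings, which gives the first claim and $\sigma>0$. Fewer than $\delta n$ contestants have $|u_v|>\sigma/\delta$, and some coin of each value avoids them. Since $u(A)$ depends only on $\val(A)$, the second claim follows. For the third, compare coins of values $0$ and $M$.
\end{proof}

\paragraph{Rounding and Sumsets.} We use two classical results. The first is the standard matrix form of the Beck--Fiala theorem.

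\begin{proposition}[\cite{BeckFiala}]\label{prop:BF}
Let $W$ be a rational matrix whose columns have $\ell_1$-norm at most $c$, and let $x\in[0,1]^p$ be rational. One can compute in polynomial time a vector $\hat x\in\{0,1\}^p$ with $\|W(x-\hat x)\|_\infty\le c$.
\end{proposition}

\begin{proposition}[Kneser~\cite{Kneser}]\label{prop:kneser}
Let $Y$ be a nonempty subset of a finite abelian group, and let $\Sigma$ be the stabilizer of the $h$-fold sumset $hY$. Then $|hY|\ge h|Y+\Sigma|-(h-1)|\Sigma|$.
\end{proposition}

Suppose that $Y$ contains $0$ and generates $\Z_l$. If $hY\ne\Z_l$, then $Y$ meets at least two cosets of $\Sigma$, so $|hY|\ge(h+1)|Y|/2$. Hence
\begin{equation}\label{eq:kneser}
hY=\Z_l\quad\text{whenever}\quad h\ge 2l/|Y|.
\end{equation}

\section{Arithmetic Lemmas}\label{sec:arith}

In this section and the next, $a$ is fixed, $n$ is large and $M\le n^a$. Implicit constants depend only on $a$, and in particular not on $C$. We put $K=10^4$.

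The first lemma splits a global correction into local ones.

\begin{lemma}\label{lem:chain}
Let $R_1,\ldots,R_h$, with $h\ge2$, be disjoint sets of size at least $m$, and let $B$ be an integer. Let $y$ be a balanced vector on their union with $\|y\|_\infty\le B$ and $|y(R_1\cup\cdots\cup R_j)|\le Bm$ for all $j$. Then $y=\sum_{j<h}y^j$, where $y^j$ is balanced, is supported on $R_j\cup R_{j+1}$, and has $\|y^j\|_\infty\le2B$.
\end{lemma}

\begin{proof}
For $1\le j\le h-2$, let $f^j$ be an integer vector on $R_{j+1}$ with sum $y(R_1\cup\cdots\cup R_j)$ and $\|f^j\|_\infty\le B$. Put $f^0=0$ and $f^{h-1}=-y|_{R_h}$. Then take $y^j=y|_{R_j}+f^{j-1}-f^j$.
\end{proof}

The second lemma provides a fixed stock of values, in few denominations, that can pay out any small balanced vector with a bounded number of values per recipient.

\begin{lemma}\label{lem:bank}
There are an integer $\lambda=\lambda(a)$ and a set $D\subseteq\{0,\ldots,M\}$ of size $\OO(n^{0.01})$, containing $0$ and all powers of two up to $M$, with the following property. For every $p\ge\sqrt n$ there is a multiset $\BB_p$ of $2\lambda p$ elements of $D$ such that:
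\begin{enumerate}[(i)]
\item every element of $D$ occurs $\OO(p/|D|)$ times in $\BB_p$;
\item for every balanced $y\in\Z^p$ with $\|y\|_\infty\le KM$, the multiset $\BB_p$ can be divided into $p$ groups of size $2\lambda$, where the $i$-th group has sum $\lambda M+y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\min\{M,\lceil n^{0.01}\rceil\}$, $b'=\lceil b/2\rceil$, $L=100a+2$ and $\lambda=33KL$. For $0\le j<L$, let $g_j=\min\{(b')^j,\lfloor M/b\rfloor\}$. Then $g_0=1$, $g_{j+1}\le b'g_j$ and $g_{L-1}=\lfloor M/b\rfloor$. By greedy expansion, every integer in $[0,b'g_{L-1}]$ has the form $\sum_j k_jg_j$ with $0\le k_j\le b'$. Since $b'g_{L-1}\ge M/4$, every integer in $[0,KM]$ is a sum of terms $kg_j$ with $1\le k\le b'$, using at most $4K$ terms for each $j$.

A \emph{token} of type $(j,c)$, where $0\le j<L$ and $0\le c\le b$, is the pair of numbers $cg_j$ and $M-cg_j$. Let $D$ consist of all these numbers and the powers of two up to $M$, so $|D|=\OO(b)$. Let $\BB_p$ be the union of $\lambda p$ tokens, spread as evenly as possible over the types. As $p\ge b+1$, each type occurs between $32Kp/(b+1)$ and $34Kp/(b+1)$ times. A number appears in at most $2L$ types, which gives (i).

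For (ii), reorder $y$ so that all partial sums $Y_i=y_1+\cdots+y_i$ satisfy $|Y_i|\le KM$. To do this, follow every nonzero partial sum by an entry of the opposite sign. For each $i<p$, we will let group $i$ gain $Y_i$ and group $i+1$ lose $Y_i$. Expand $|Y_i|$ as above. For each term $kg_j$, take two unused tokens of types $(j,c)$ and $(j,c+k)$, for some $c$. Regroup their four numbers into the pairs
\[
\{(c+k)g_j,\ M-cg_j\}\qquad\text{and}\qquad\{cg_j,\ M-(c+k)g_j\},
\]
whose sums are $M+kg_j$ and $M-kg_j$. Give one pair to group $i$ and the other to group $i+1$, according to the sign of $Y_i$.

Such tokens are always available. For a given $j$, fewer than $8Kp$ tokens are used, so fewer than $(b+1)/4$ types $(j,c)$ run out. These rule out fewer than $(b+1)/2$ values of $c$, whereas there are $b+1-k\ge(b+1)/2$ candidates.

Each group has now received at most $8KL\le\lambda$ pairs. Distribute the unused tokens so that each group has exactly $\lambda$ pairs. The sum of group $i$ is then $\lambda M+Y_i-Y_{i-1}=\lambda M+y_i$, where $Y_0=Y_p=0$.
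\end{proof}

The third lemma is where the second parity condition enters. Let $D^+=D\setminus\{0\}$, and for $y\in\Z^{D^+}$ put $\langle y\rangle=\sum_x xy_x$. A \emph{move} is a vector $\pm(x'\ee_x+x\ee_{x'})$ with $x,x'\in D^+$, possibly equal.

\begin{lemma}\label{lem:lattice}
Let $E\in\Z^{D^+}$ be such that $\langle E\rangle$ is even and $\|E\|_1\le BM$, where $B\ge1$. Then $E$ is a sum of $\OO((B+|D|)\log^2n)$ moves.
\end{lemma}

\begin{proof}
By bilinearity, $y\star z:=\langle z\rangle y+\langle y\rangle z$ is a sum of $\|y\|_1\|z\|_1$ moves. Let $g=2^{\Lambda-1}$ be the largest power of two in $D$, so $g>M/2$ and $\Lambda=\OO(\log n)$. For an integer $k$, division by $g$ followed by binary expansion gives a vector $z(k)$, supported on the powers of two, with $\langle z(k)\rangle=k$ and $\|z(k)\|_1\le2|k|/M+\Lambda$. If $\langle y\rangle=0$, then $ky=y\star z(k)$. Therefore
\begin{equation}\label{eq:multiple}
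\langle y\rangle=0\quad\Longrightarrow\quad ky\text{ is a sum of at most }\|y\|_1(2|k|/M+\Lambda)\text{ moves.}
\end{equation}

First subtract $E_x(\ee_x-z(x))$ for each $x\in D^+$. By~\eqref{eq:multiple}, this takes $\OO(\Lambda B+\Lambda^2|D|)$ moves. It leaves a vector $E'$ supported on the powers of two, with $\langle E'\rangle=\langle E\rangle$ and $\|E'\|_1=\OO(\Lambda BM)$.

Next write $\langle E\rangle=2(kg+k')$ with $0\le k'<g$, so that $|k|\le BM+1$. Subtract $\ee_g\star z(k)+\ee_1\star z(k')$, which takes $\OO(B+\Lambda)$ moves. We have $\langle y\star z\rangle=2\langle y\rangle\langle z\rangle$, and a move has $\ell_1$-norm at most $2M$. So the result $E''$ is supported on the powers of two, with $\langle E''\rangle=0$ and $\|E''\|_1=\OO(\Lambda BM)$.

Finally,
\[
E''=\sum_{i=0}^{\Lambda-2}c_i\,(2\ee_{2^i}-\ee_{2^{i+1}}),\qquad\text{where}\quad c_i=2^{-i-1}\sum_{j\le i}2^jE''_{2^j}.
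\]
Each $c_i$ is an integer because $\langle E''\rangle=0$, and $|c_i|\le\|E''\|_1$. By~\eqref{eq:multiple}, $E''$ is a sum of $\OO(\Lambda^2B)$ moves.
\end{proof}

\section{The Existence Theorem}\label{sec:main}

Let $S$ be as in Theorem~\ref{the:main}, and put
\[
m=\lfloor\sqrt n\rfloor,\qquad N=\lceil n^{0.55}\rceil,\qquad q=\left\lfloor\frac{n}{100\lambda TN|D|}\right\rfloor .
\]
Since $TN|D|=\OO(n^{0.76})$, we have $q\ge1$ and $qN|D|=\Theta(n/T)$.

\subsection{The Absorber}

\begin{definition}[{\bf Module}]
A \emph{module} consists of pairwise disjoint sets of contestants, divided into \emph{holders}, all of one size, and \emph{pieces}, all of one size. A \emph{setting} assigns each piece to a holder and joins the two sets completely. The \emph{area} of the module is the set of pairs with one end in a holder and the other in a piece.
\end{definition}

\begin{observation}\label{obs:side}
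If a piece is reassigned from a holder $U$ to a holder $U'$, then each of its members keeps its degree, and its difficulty changes by $s(U')-s(U)$.
\end{observation}

A module with $p\ge\sqrt n$ holders is a \emph{bank} if its pieces are coins whose values form $\BB_p$. Its initial setting is the one given by Lemma~\ref{lem:bank} for $y=0$. For any balanced $y$ with $\|y\|_\infty\le KM$, we can reset the bank to \emph{pay} $y$. This preserves all degrees, and raises by $y_i$ the difficulty of every member of the $i$-th holder.

\paragraph{Choosing the Coins.} Each coin gets a color in $\Z_3$. For every $x\in D$, we take a sequence of $3q+2$ \emph{chunks}, each consisting of $N$ coins of value $x$. The sequence has $q$ chunks of \emph{primary} coins of color $0$, then $q$ of color $1$, and then $q$ of color $2$, with one chunk of \emph{link} coins inserted at each of the two changes of color. Link coins have color $0$.

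The $2N$ coins of any two consecutive chunks are the holders of a bank, called a \emph{coin bank}. Its pieces are $4\lambda N$ further coins, which we call \emph{secondary}. The primary coins among its holders have a single color, and its secondary coins get that color.

In total we need at most $|D|(3q+2)N(1+4\lambda)\le n/(4T)$ coins. They contain at most $\delta n/4$ contestants, so by richness they can be chosen greedily to be pairwise disjoint. From now on, ``coin'' means one of these, and a contestant in no coin is \emph{loose}.

\paragraph{Rows and Windows.} Choose two disjoint sets $Z_1,Z_2$ of $m$ loose contestants each. Divide the other contestants as equally as possible into parts $V_0,V_1,V_2$, so that $V_i$ contains all coins of color $i$. This is possible because the coins cover at most $n/4$ contestants. Each part contains at least $n/13$ loose contestants.

Sort each part by ranking and cut it into consecutive \emph{rows} of sizes between $m$ and $2m$. We also call $Z_1$ and $Z_2$ rows. List the rows of $V_0$, then $Z_1$, the rows of $V_1$, then $Z_2$, and the rows of $V_2$. Denote this list by $R_1,\ldots,R_h$, and note that $h\le2m$.

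For $j<h$, the \emph{window} $I_j=R_j\cup R_{j+1}$ meets exactly one part $V_i$, and we call $i$ its color. Let $\ell_j$ be the difference between the largest and smallest rankings in $I_j$. The windows inside one part whose indices have the same parity are disjoint intervals of the sorted order, and only four windows contain $Z_1$ or $Z_2$. Hence
\begin{equation}\label{eq:spread}
\sum_j\ell_j\le10M .
\end{equation}

\paragraph{Degree Modules.} Each window $I_j$, say of color $i$, has a \emph{degree module}. Its holders are the single contestants of $I_j$, and its pieces are $108|I_j|$ single loose contestants of $V_{i+1}$. Initially every holder has $108$ pieces. We choose the pieces for successive windows by running cyclically through the loose contestants of $V_{i+1}$. Then consecutive windows use disjoint pieces, and every contestant is a piece of $\OO(1)$ degree modules.

\paragraph{Window Banks.} Each window $I_j$ of color $i$ also has a \emph{window bank}. Its holders are again the single contestants of $I_j$, and its pieces are primary coins of color $i+1$. These coins must be shared between windows, and we share them as follows.

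By Lemma~\ref{lem:bank}(i), there is a number $\OO(m/|D|)$ such that a collection with that many coins of each value contains a copy of $\BB_p$ for every $p\in[2m,4m]$. Call such a collection a \emph{kit}. The primary coins of each color contain $2\kappa$ disjoint kits, where $\kappa=\Omega(qN|D|/m)=\Omega(m/T)$. We use $\kappa$ of them for even $j$ and $\kappa$ for odd $j$, so consecutive windows use different kits.

Let $f_j=\max_{v\in I_j}|u_v|$. This exceeds the average of $|u_v|$ over $I_j$ by at most $\ell_j$, so $\sum_jf_j\le n\sigma/m+10M$. Deal the windows of a given color and parity cyclically to their $\kappa$ kits, in order of decreasing $f_j$. Each kit then serves $\OO(T)$ windows. By Observation~\ref{obs:scale}, the sum of $f_j$ over these windows is at most
\begin{equation}\label{eq:kit}
M+\frac1\kappa\sum_jf_j=\OO(M+T\sigma)=\OO(T\sigma).
\end{equation}

\paragraph{Switches.} A \emph{switch} of type $(x,x')$ consists of four link coins $A,A_0,A',A'_0$, of values $x,0,x',0$. Its first setting joins $A$ completely to $A'_0$, and $A_0$ to $A'$. Its second setting joins $A$ to $A'$, and $A_0$ to $A'_0$. Its area is the union of these two edge sets. Passing from the first setting to the second preserves all degrees. It changes the difficulties in $A,A_0,A',A'_0$ by $x',-x',x,-x$, respectively.

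For all $x,x'\in D^+$, we take $2\lceil n^{0.51}\rceil$ switches of type $(x,x')$, half of them initially in each setting. This needs $\OO(n^{0.53})\le N$ link coins, so no two switches have to share a coin.

\begin{lemma}\label{lem:disjoint}
The areas of all modules and switches are pairwise disjoint, and their union has maximum degree $\OO(NT)$.
\end{lemma}

\begin{proof}
Consider a pair in the area of a degree module or window bank whose window has color $i$. Its holder end lies in $V_i\cup Z_1\cup Z_2$, and its piece end lies in $V_{i+1}$. Since there are three parts, the pair determines which end is the holder. So two such modules with a common pair belong to equal or consecutive windows, and have a common contestant in their pieces. This is impossible for two modules of the same kind by construction. It is impossible for different kinds because loose contestants lie in no coin.

A pair in the area of a coin bank has exactly one end in a secondary coin, and this coin identifies the bank. A pair in the area of a switch joins link coins of that switch. These areas are therefore pairwise disjoint. They contain no loose contestant, so they avoid the areas of the degree modules. Whenever one of their pairs has an end in a primary coin, the pair lies inside one part. So they also avoid the areas of the window banks.

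Finally, a contestant takes part in $\OO(1)$ degree modules, coin banks and switches, and is a holder in at most two window banks. Each of these involves $\OO(Nt)$ contestants. It also lies in a piece of $\OO(T)$ window banks, each with at most $4m$ holders.
\end{proof}

By Dirac's theorem, some Hamilton cycle on $V$ avoids all areas. Let $\Gamma$ be the union of this cycle and the areas, and call a pair \emph{free} if it is not in $\Gamma$. Let $H\subseteq\Gamma$ consist of the cycle and the edges of all initial settings.

The neighborhood of a contestant in $H$ consists of $\OO(1)$ whole coins, $\OO(1)$ single contestants and, if the contestant lies in a kit, at most one member of each window served by that kit. Observation~\ref{obs:scale} and~\eqref{eq:kit} give
\begin{equation}\label{eq:H}
\|H\one\|_\infty=\OO(T),\qquad\|Hu\|_\infty=\OO(T\sigma).
\end{equation}
The same bounds hold if the cycle is left out of $H$.

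\subsection{A Fractional Competition}

We now complete $H$ to a fractional solution. Fix $C\ge400$ large enough for the next lemma.

\begin{lemma}\label{lem:frac}
Let $CT\le r\le n/2$. Let $(d,w)$ be admissible, with $|d_v-r|\le r/40$ and $|w_v-d_v\bar s|\le r\sigma/40$ for all $v$. Then there is a symmetric matrix $X$ with zero diagonal and entries in $[0,1]$ that agrees with $H$ on $\Gamma$ and satisfies $X\one=d$ and $Xs=w$.
\end{lemma}

\begin{proof}
Call a pair $(\rho,\omega)$ of real vectors \emph{compatible} if $u\cdot\rho=\one\cdot\omega$, and define its \emph{size} as $\max\{\|\rho\|_\infty,\|\omega\|_\infty/\sigma\}$. The pair $(Y\one,Yu)$ is compatible for every symmetric $Y$. We need $(X\one,Xu)=(d,w-\bar sd)$, and this pair is compatible by~\eqref{eq:adm}. Let $\Delta$ be the maximum degree of $\Gamma$, and put
\[
\theta=\frac{(\Delta+1)M}{n\sigma}=\OO(NT^2/n)=\OO(n^{-0.05}).
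\]

Start with the matrix that equals $H$ on $\Gamma$, equals $r/n$ on the free pairs, and has zero diagonal. By~\eqref{eq:H} and $u(V)=0$, the residual pair has size at most $r/40+\OO(T)+\theta r\le r/30$.

We now show how to halve a compatible residual $(\rho,\omega)$ of size $\eta$. Let $\alpha=\one/n$. Let $\beta$ be the vector of signs of $u$, centered to have sum zero and divided by $n\sigma$. Then
\[
\alpha\cdot\one=\beta\cdot u=1,\qquad \alpha\cdot u=\beta\cdot\one=0,\qquad \|\beta\|_\infty\le\frac{2}{n\sigma}.
\]
The symmetric matrix
\[
Y=\rho\alpha^{\top}+\alpha\rho^{\top}+\omega\beta^{\top}+\beta\omega^{\top}-(\one\cdot\rho)\,\alpha\alpha^{\top}-(\one\cdot\omega)(\alpha\beta^{\top}+\beta\alpha^{\top})-(u\cdot\omega)\,\beta\beta^{\top}
\]
satisfies $Y\one=\rho$ and, by compatibility, $Yu=\omega$. We have $|\one\cdot\rho|\le n\eta$, $|\one\cdot\omega|\le n\sigma\eta$ and $|u\cdot\omega|\le n\sigma^2\eta$. So every entry of $Y$ has absolute value at most $(2+4+1+4+4)\eta/n=15\eta/n$.

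Add $Y$ to the current matrix on the free pairs only. The new residual is $(Y'\one,Y'u)$, where $Y'$ is the restriction of $Y$ to $\Gamma$ and the diagonal. It is compatible and has size at most $15\theta\eta\le\eta/2$.

Repeating this step, we converge to an exact solution. Each free entry changes by at most $2\cdot15\cdot(r/30)/n=r/n$ in total, so it ends in $[0,2r/n]\subseteq[0,1]$.
\end{proof}

\subsection{Rounding and Repair}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Necessity is Observation~\ref{obs:adm}. For sufficiency, we first realize any pair $(d,w)$ as in Lemma~\ref{lem:frac}. By Lemma~\ref{lem:disjoint}, the modules and switches can be reset independently, their effects add up, and the graph always remains simple.

\smallskip\noindent{\bf Step 1 [Rounding]:} Regard the free entries of $X$ as variables, one for each unordered pair. Consider the following affine functions of them: the degree of each contestant, its difficulty divided by $M$, the totals of these two quantities over each row, and the number of edges. The coefficients of each variable have total absolute value at most $9$. By Proposition~\ref{prop:BF}, we can round so that each function changes by at most $9$.

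Before rounding, the number of edges was $d(V)/2$, which is an integer. We restore this number by adding or deleting at most $9$ free edges, which changes each function by at most $18$. In the resulting graph $G_1$, the vector $d-G_1\one$ is balanced, and its entries and row totals are at most $27$ in absolute value. The entries and row totals of $w-G_1s$ are at most $27M$ in absolute value.

\smallskip\noindent{\bf Step 2 [Degrees]:} Since $h\le2m$, Lemma~\ref{lem:chain} applies to $d-G_1\one$ with $B=54$. It gives vectors $y^j$ with $\|y^j\|_\infty\le108$. Reset the degree module of $I_j$ so that each holder $v$ has $108+y^j_v$ pieces. The new graph $G_2$ has degrees exactly $d$.

We bound the effect on the difficulties. The module of $I_j$ changes the difficulty of each holder by at most $216M$, and these changes have sum zero over $I_j$. It changes the difficulty of each of its at most $432m$ pieces by at most $\ell_j$. Only one window is split by the set $R_1\cup\cdots\cup R_j$. By~\eqref{eq:spread}, the error $y=w-G_2s$ therefore satisfies
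\[
\|y\|_\infty\le(27+432+10)M,\qquad|y(R_1\cup\cdots\cup R_j)|\le(54+432+4320)\,mM .
\]
It is balanced, because both $(d,w)$ and $(d,G_2s)$ are admissible.

\smallskip\noindent{\bf Step 3 [Moving the error to the coins]:} Apply Lemma~\ref{lem:chain} to $y$ with $B=5000M=KM/2$, and let the window bank of $I_j$ pay the $j$-th resulting vector. Call the new graph $G_3$. The payments cancel $y$, so the only remaining errors are the effects on the pieces described in Observation~\ref{obs:side}. Thus $w-G_3s$ vanishes outside the primary coins and takes a constant value $\epsilon_A$ on each coin $A$. A window bank has at most $8\lambda m$ pieces, so~\eqref{eq:spread} gives
\[
|\epsilon_A|\le10M,\qquad\sum_A|\epsilon_A|\le 8\lambda m\sum_j\ell_j=\OO(mM).
\]
Both $(d,w)$ and $(d,G_3s)$ are admissible. Hence $t\sum_A\epsilon_A=0$, and $\sum_A\epsilon_A(x_0+\val(A))$ is even. It follows that $\sum_A\epsilon_A\val(A)$ is even.

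\smallskip\noindent{\bf Step 4 [Balancing each value]:} For $x\in D^+$, let $E_x$ be the sum of $\epsilon_A$ over the coins of value $x$. By Step~3 and Lemma~\ref{lem:lattice}, $E$ is a sum of $\OO(m\log^2n)\le n^{0.51}$ moves. For each move $\pm(x'\ee_x+x\ee_{x'})$ in this sum, flip a new switch of type $(x,x')$ in the corresponding direction. This subtracts the move from $E$.

The error is now constant on each coin and vanishes outside the primary and link coins. We again denote its values by $\epsilon_A$. They sum to zero over the coins of each positive value. The same holds for the value $0$, since a switch does not change $\sum_A\epsilon_A$. A link coin had error zero and belongs to at most one switch, so we still have $|\epsilon_A|\le10M$. Moreover, $\sum_A|\epsilon_A|\le\OO(mM)+4n^{0.51}M\le NM$.

\smallskip\noindent{\bf Step 5 [Removing the error]:} For each $x\in D$, apply Lemma~\ref{lem:chain} to the vector $(\epsilon_A)$ on the sequence of chunks of value $x$. The chunks have size $N$, so we may take $B=10M$. Let the coin banks pay the resulting vectors. This cancels the error on all primary and link coins. The holders of a coin bank have equal total ranking, so by Observation~\ref{obs:side} the difficulties in its pieces do not change.

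The final graph has degrees $d$ and difficulties $w$. It contains the reserved Hamilton cycle, so it is connected. This proves existence when $r\le(n-1)/2$.

\smallskip\noindent{\bf Large degrees:} If $r>(n-1)/2$, put $d'_v=n-1-d_v$ and $w'_v=s(V)-s_v-w_v$. This pair is admissible, being the difference between the pair of the complete graph and $(d,w)$. We have $|d'_v-r^*|\le r^*/50$ and
\[
|w'_v-d'_v\bar s|=|u_v+w_v-d_v\bar s|\le2T\sigma+r^*\sigma/50\le r^*\sigma/40 .
\]
Realize $(d',w')$ as above, keeping the Hamilton cycle in $\Gamma$ but leaving it out of $H$. The complement realizes $(d,w)$ and contains the cycle.

\smallskip\noindent{\bf Running time:} Richness was used only for Observation~\ref{obs:scale} and for the greedy choice of coins. We try all $t\le T$ and $x_0\le tM$ with $|x_0+x-t\bar s|\le T\sigma$ for $0\le x\le M$, until the greedy choice succeeds. Each coin is found by the standard dynamic program for subset sum, and $X$ is found by linear programming. Dirac's theorem, Proposition~\ref{prop:BF} and the lemmas of Section~\ref{sec:arith} are constructive. All of this takes time polynomial in $n$ and $M$.
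\end{proof}

\subsection{Consequences and a Converse}\label{subsec:cons}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
Necessity follows from~\eqref{eq:adm}. Conversely, let $k\,s(V)$ be even, and put $r=k/\bar s$, so that $nk=r\,s(V)$. Start from $d=\lfloor r\rfloor\one$ and raise the coordinates by $1$, one after another. At some step $s\cdot d$ passes from at most $nk$ to more than $nk$. One of the two vectors at this step has even sum, and it satisfies $|s\cdot d-nk|\le M$.

Take disjoint coins of values $0$ and $|s\cdot d-nk|$. Raise $d$ by $1$ on one of them and lower it by $1$ on the other, so that $s\cdot d=nk$. Now $(d,k\one)$ is admissible, $|d_v-r|\le2$, and $|k-d_v\bar s|\le2M\le4T\sigma$. So Theorem~\ref{the:main} applies. For the last claim, take the least even $k\ge CT\bar s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
By Theorem~\ref{the:main}, every admissible pair $(r\one,w)$ with $|w_v-r\bar s|\le1$ is realized, since $1\le2T\sigma$. The average difficulty is always $r\bar s$. Fix contestants $v,v'$ whose rankings have different parities.

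If $r\bar s$ is not an integer, envy $0$ is impossible. Choose $w$ with the correct average, with entries $\lfloor r\bar s\rfloor$ and $\lceil r\bar s\rceil$, and with $w_v\ne w_{v'}$. Exchanging these two entries changes the parity of $s\cdot w$, so one of the two choices is admissible.

If $r\bar s$ is an integer, envy at most $1$ forces $w=r\bar s\one$. This is admissible exactly when $r\bar s\,s(V)$ is even. Otherwise $w=r\bar s\one+\ee_v-\ee_{v'}$ is admissible.
\end{proof}

By Theorem~\ref{the:dense}, the set $S=[n]$ is $\OO(1)$-rich. Given a large integer $k$, apply Corollary~\ref{cor:fair} with $n$ a multiple of $4$ close to $k^{2/3}$. This shows that $k$ is the fairness constant of a connected distance magic graph, which answers the question in~\cite{PSMB} for all but finitely many $k$. We also obtain handicap competitions for every common difference.

\begin{corollary}
There is an absolute constant $C'$ such that the following holds for large $n$ and all integers $g\ge1$ and $r$ with $r^*\ge C'g$. Let $S=[n]$ and $k=(r-g)(n+1)/2$. An $r$-regular competition in which the difficulty increases by $g$ from each ranking to the next exists if and only if $nr$ is even, $k$ is an integer, and $(k+g)n(n+1)/2$ is even.
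\end{corollary}

\begin{proof}
The identity in~\eqref{eq:adm} forces $w_i=k+gi$. Since $i^2\equiv i\pmod2$, the stated conditions say that $(r\one,w)$ is admissible. Also $|w_i-r\bar s|=g|u_i|\le2gT\sigma$ with $T=\OO(1)$, so Theorem~\ref{the:main} applies.
\end{proof}

We end this section with the converse. Note that Theorem~\ref{the:main} covers all admissible pairs $(r\one,w)$ with $|w_v-r\bar s|\le3M$, because $3M\le6T\sigma$.

\begin{proposition}\label{prop:converse}
Let $S$ be any rankings of $n\ge4$ contestants, and let $r\ge1$ be an integer with $nr$ even. If every admissible pair $(r\one,w)$ with $\|w-r\bar s\one\|_\infty\le3M$ is realized by a competition, then $S$ is $5r^2$-rich.
\end{proposition}

\begin{proof}
Let $x_0=\lfloor r\bar s\rfloor$ and $x\in\{0,\ldots,M\}$. Choose a set $U$ of $\lceil n/4\rceil$ contestants. If both parities occur in $S$, let $U$ miss two contestants $v,v'$ whose rankings have different parities. Put $w=x_0+x$ on $U$, and make the other entries as equal as possible subject to $w(V)=r\,s(V)$. If all rankings have the same parity, then $s\cdot w$ is even because $nr$ is even. Otherwise, add $\ee_v-\ee_{v'}$ if necessary. Now $(r\one,w)$ is admissible and $\|w-r\bar s\one\|_\infty\le M+2\le3M$.

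In a realization, the neighborhood of each member of $U$ has size $r$ and total ranking $x_0+x$. A set of at most $n/(5r)$ contestants meets at most $n/5<|U|$ of these neighborhoods. So $S$ is $(r,1/(5r))$-rich.
\end{proof}

\section{Rich Rankings}\label{sec:rich}

We begin with the worst-case result. The proof finds a long interval of sums among the remaining contestants, and then shifts it to a position that does not depend on who has withdrawn.

\begin{proof}[Proof of Theorem~\ref{the:dense}]
Note that $\Phi\ge1$. Put $p=\lceil122\Phi\rceil$, $t=4p$ and $\delta=\gamma/16$, so $t/\delta\le10^4\Phi/\gamma$. Let $s^-$ and $s^+$ be the $\lceil\gamma n/8\rceil$-th smallest and largest rankings. Put $c=(s^-+s^+)/2$, $\ell=s^+-s^-$ and $x_0=tc$.

Fix $X$ with $|X|\le\delta n$, and let $U=\{v\notin X:s^-\le s_v\le s^+\}$. Then $|V\setminus U|\le\gamma n/2$. Let $\Pi$ be the set of integers that are the total ranking of each of $t$ pairwise disjoint pairs in $U$. If $y\notin\Pi$, then some set of fewer than $2t$ contestants meets all pairs in $U$ of total $y$, so there are at most $4t\mu$ such ordered pairs. Hence all but $n+8t\mu M=\OO(\Phi^2n)=o(\gamma n^2)$ elements of $U\times U$ have their total in $\Pi$.

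Each total arises from at most $\mu n$ ordered pairs, and $|U|\ge n/2$. Therefore $|\Pi|\ge n/(5\mu)=M/(5\Phi)$. For any residue class modulo $q\ge2$, at least $|U|\gamma n/2\ge\gamma n^2/4$ elements of $U\times U$ have their total outside the class. So $\Pi$ lies in no such class, and in particular $|\Pi|\ge2$.

Let $\Pi_0=\Pi-\min\Pi$ and $l=\max\Pi_0\le2M$. The image of $\Pi_0$ in $\Z_l$ contains $0$, generates $\Z_l$, and has $|\Pi|-1\ge M/(10\Phi)$ elements. By~\eqref{eq:kneser}, $h\Pi_0$ meets every residue class modulo $l$, where $h=\lceil40\Phi\rceil$. Adding $p-h$ summands from $\{0,l\}$ shows that $p\Pi_0$ contains all integers in $[hl,(p-h)l]$. This interval has length at least $40\Phi\cdot M/(10\Phi)=4M$. Thus $p\Pi$ contains all integers within $2M$ of $z=p(\min\Pi+\max\Pi)/2$. Note that $y_0=z-2pc$ satisfies $|y_0|\le p\ell$.

We now choose distinct contestants $v_1,\ldots,v_{2p}$ outside $X$, and put $y_i=y_{i-1}+s_{v_i}-c$. If $y_{i-1}\ge0$, we choose $v_i$ with ranking at most $s^-$, and otherwise with ranking at least $s^+$. There are at least $\gamma n/16\ge t$ contestants of each kind outside $X$. We have $|y_i|\le\max\{M,|y_{i-1}|-\ell/2\}$, so $|y_{2p}|\le M$.

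For $x\in\{0,\ldots,M\}$, the integer $x_0+x-\sum_is_{v_i}=z+x-y_{2p}$ is within $2M$ of $z$. It is therefore a sum of $p$ elements of $\Pi$. Each of them has $t$ disjoint representations, so we can greedily represent them by disjoint pairs that avoid $v_1,\ldots,v_{2p}$. Altogether we obtain $t$ contestants outside $X$ with total ranking $x_0+x$.
\end{proof}

Finally, we prove the smoothed result.

\begin{proof}[Proof of Theorem~\ref{the:smooth}]
Here constants may depend on $a$ and $\varepsilon$. Let $P=\lfloor Q/2\rfloor$ and $L=\lceil3+3/\varepsilon\rceil$, so $M\le LP$. For some integer $b$, there are $\Omega(n)$ contestants with $b_v\in[b,b+P-1]$. Each of them has $s_v\in[b+P,b+2P]$ with probability at least $1/2$, and is then uniform on this interval. Condition on the set $W$ of those for which this happens. With probability $1-e^{-\Omega(n)}$ we have $|W|=\Omega(n)$. After a translation, which only changes $x_0$, the rankings in $W$ are independent and uniform in $\{0,\ldots,P\}$.

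Put $j=a+1$, $j'=3(j+L)$ and $t=j+j'$. Fix a set $U\subseteq W$ with $|U|\ge|W|/2$, and an integer $x\in[(2j+L)P,(2j+2L)P]$. We claim that, with probability $1-e^{-\Omega(n)}$, some $t$ members of $U$ have total ranking $x$. The theorem follows for a small constant $\delta$, by a union bound over the $LP+1$ values of $x$ and the $e^{\OO(\delta\log(1/\delta))n}$ sets $X$.

Split $U$ into $j+1$ groups of size $\Omega(n)$. Let $Y_i$ be the set of totals obtained by taking one contestant from each of the first $i$ groups, with $Y_0=\{0\}$. Reveal the rankings in group $i$ one at a time, so that $Y_i$ is built as a union of random translates of $Y_{i-1}$. While the union has fewer than $(P+1)/4$ elements, the next translate overlaps it in at most $|Y_{i-1}|/4$ elements in expectation. So with probability at least $1/2$, it adds at least $|Y_{i-1}|/2$ new elements. By the Chernoff bound, with probability $1-e^{-\Omega(n)}$,
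\[
|Y_i|\ge\min\{(P+1)/4,\ \Omega(n)\,|Y_{i-1}|\}\qquad\text{for all } i\in[j].
\]
Since $P\le n^a$, this gives $|Y_j|\ge(P+1)/4$.

We have $x-Y_j\subseteq[j'P/3,2j'P/3]$. A sum of $j'$ independent rankings takes each integer value $y$ in this interval with probability $\Omega(1/P)$. This is clear if $P\le10j'$. Otherwise, with constant probability the first $j'-1$ rankings are all within $P/(4j')$ of $y/j'$, and then the value required of the last one lies in $[0,P]$.

Now take $\Omega(n)$ disjoint $j'$-tuples from the last group. Each has its total in $x-Y_j$ with probability $\Omega(1)$, independently of the others. This proves the claim.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

For many contestants with polynomially bounded, sufficiently rich rankings, we showed that degrees and difficulties near their averages can be prescribed subject only to~\eqref{eq:adm}. This yields exactly fair competitions with few games, and determines the minimum envy of regular ones. Our constants are large and we have not tried to optimize them. Several questions remain.
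\begin{enumerate}[(1)]
\item Can the restrictions $T\le n^{1/5}$ and $M\le n^a$ be removed from Theorem~\ref{the:main}?
\item Theorem~\ref{the:main} and Proposition~\ref{prop:converse} differ by a square. Is there a condition on subset sums that determines the required number of games up to a constant factor?
\item For even $n$, can the regular competitions above always be played in exactly $r$ rounds? Vizing's theorem gives $r+1$.
\item Does a similar theorem hold when the games must be chosen from a given dense infrastructure graph?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BF} D.~M. Banegas and B.~J. Freyberg, \emph{Distance quasi-magic regular graphs and some applications}, Bull. Inst. Combin. Appl., 96 (2022).

\bibitem{BeckFiala} J.~Beck and T.~Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math., 3 (1981), pp.~1--8.

\bibitem{CLMNS} U.~\v{C}ibej, A.~Li, I.~Mikl\'os, S.~Nasir, and V.~Srikanth, \emph{Constructing bounded degree graphs with prescribed degree and neighbor degree sequences}, arXiv:2109.12993, 2021.

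\bibitem{Freyberg} B.~Freyberg, \emph{Regular $d$-handicap graphs of even order}, Bull. Inst. Combin. Appl., 83 (2018).

\bibitem{FK} B.~Freyberg and M.~Keranen, \emph{On regular $d$-handicap tournaments}, Electron. J. Graph Theory Appl., 11 (2023).

\bibitem{FKK} D.~Fron\v{c}ek, P.~Kov\'a\v{r}, and T.~Kov\'a\v{r}ov\'a, \emph{Fair incomplete tournaments}, Bull. Inst. Combin. Appl., 48 (2006), pp.~31--33.

\bibitem{GZ} S.~Gupta and M.~Zehavi, \emph{Multivariate analysis of scheduling fair competitions}, in Proc. AAMAS 2021; arXiv:2102.03857.

\bibitem{Kneser} M.~Kneser, \emph{Absch\"atzung der asymptotischen Dichte von Summenmengen}, Math. Z., 58 (1953), pp.~459--484.

\bibitem{Lev} V.~F. Lev, \emph{Optimal representations by sumsets and subset sums}, J. Number Theory, 62 (1997), pp.~127--143.

\bibitem{MRS} M.~Miller, C.~Rodger, and R.~Simanjuntak, \emph{Distance magic labelings of graphs}, Australas. J. Combin., 28 (2003), pp.~305--315.

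\bibitem{MP} A.~M\"uyesser and A.~Pokrovskiy, \emph{A random Hall--Paige conjecture}, arXiv:2204.09666, 2022.

\bibitem{PSMB} R.~Pawar, T.~Singh, H.~Mukherjee, and J.~Bagga, \emph{A complete characterization of all magic constants arising from distance magic graphs}, arXiv:2311.10330, 2023.

\bibitem{RRS} V.~R\"odl, A.~Ruci\'nski, and E.~Szemer\'edi, \emph{A Dirac-type theorem for $3$-uniform hypergraphs}, Combin. Probab. Comput., 15 (2006), pp.~229--251.

\bibitem{Sarkozy} A.~S\'ark\"ozy, \emph{Finite addition theorems, I}, J. Number Theory, 32 (1989), pp.~114--130.

\bibitem{WS} S.~Wessel and F.~Spieksma, \emph{Finding fair draws for incomplete round robin tournaments}, arXiv:2607.17901, 2026.

\end{thebibliography}

\end{document}
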